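# A Converse for Sufficient Private Information in Finite Dynamic Games with Hidden Actions and Side Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite stochastic dynamic games with at least two agents, asymmetric information and hidden actions. Ouyang, Tavafoghi and Teneketzis compress each agent's history to *sufficient private information*, a statistic that must preserve his beliefs under every compressed strategy profile. We ask whether less would do if only one Bayesian Nash equilibrium (BNE) has to survive. In the worst case it would not, provided games may include *side actions*, which enter the utilities but neither the dynamics nor the observations.

Every system has a coarsest sufficient private information $K$, and every game on the system has a $K$-based BNE. Our main result is a converse. For every system and all utilities, there are side actions and side payments under which every BNE announces $K$ at every time. For two agents the side payments are zero-sum. Consequently, the worst-case number of memory states needed in equilibrium is exactly the number of values of $K$, even if the memory is randomized and tailored to the utilities and strategies. The number of side actions grows with the size of $K$, and the payments may be large. In an example with noisy private monitoring, $K$ is the entire history.

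## 1 Introduction

We study how much of his history an agent must remember in order to play an equilibrium of a finite stochastic dynamic game. The agents jointly control a Markovian state and receive private and common observations. They need not observe each other's actions.

For such games, Ouyang et al. (2023) define sufficient private information and use it to build a sequential decomposition. Their definition omits a condition that Tavafoghi et al. (2018) impose for teams, because their aim is to retain some equilibrium rather than an optimal profile. It is natural to ask how much more can be omitted. The definition looks demanding in two respects: (i) each agent must keep his belief about the other agents' statistics, and hence his beliefs of all orders; (ii) he must do so under every compressed strategy profile, although only one profile is played.

We show that, when side actions are allowed, nothing more can be saved in the worst case. This holds for each system separately.

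There are two obstacles to such a lower bound. First, the information structure is endogenous. Equilibrium strategies determine what the observations mean, and they may make most of the history irrelevant. Second, agents can use discarded observations to correlate their actions. A lower bound must therefore cover equilibria that are not based on the compression at all.

### 1.1 Related Literature

Tavafoghi et al. (2018), Ouyang et al. (2023) and Tang et al. (2023, 2024) give conditions under which information can be compressed. The closest result is that of Tang et al. (2024). They prove that equilibria exist in strategies based on *mutually sufficient information*, a notion that may exploit the utilities. We use their theorem for our upper bound. Tang et al. (2023, 2024) also give particular games in which compression to a common belief destroys all equilibria. Our lower bound applies to every system and every form of memory, including mutually sufficient information. For games with observable actions and given utilities, Maskin and Tirole (2001) study the coarsest consistent partition of histories.

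In static games, it is known that behavior can reveal the belief hierarchies of Mertens and Zamir (1985). Abreu and Matsushima (1992) refine a finite type space by successive orders of belief and elicit the result with successively smaller stakes. Gossner and Mertens (2001) construct a zero-sum game whose optimal strategies reveal the hierarchies. See also Dekel et al. (2006), Bergemann et al. (2017) and, for a fixed game, Gossner and Veiel (2026). We borrow the refinement and the decreasing stakes from this literature, together with the quadratic score of Brier (1950). We also use a variant of matching pennies to enforce mixed actions, a familiar device (see Daskalakis et al., 2009).

The static results take the type space as given. Here it is generated by earlier hidden actions. The reports and the actions must then be controlled together, in all equilibria. To our knowledge, no converse was previously available in this setting.

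### 1.2 Contribution

Our main contribution is Theorem 2. For every finite system with at least two agents, it adds side actions and payments that force all equilibria to follow one prescribed generic profile and to announce the coarsest sufficient private information $K$. Over games with side actions, this has three consequences.

- $K$ is the unique smallest compression that supports an equilibrium in every game on the system.
- Up to closure, the outcomes that can be made the unique equilibrium outcome are exactly the outcomes of $K$-based profiles.
- The lower bound holds in a game that has an equilibrium of the kind sought by Ouyang et al. (2023).

We make no such claim for action sets fixed in advance.

### 1.3 Organization

Section 2 gives the model, and Section 3 the objective and plan. Section 4 constructs $K$. Section 5 proves the main theorem, and Section 6 derives its consequences. Section 7 contains an example.

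## 2 Model

### 2.1 System Dynamics

There are $N\ge2$ agents and times $t=1,\dots,T$. At time $t$ the state is $X_t$. Agent $i$ receives a private observation $Y^i_t$ and a common observation $Z_t$, and then takes an action $A^i_t$. All variables take values in finite sets, denoted by script letters. An omitted superscript denotes the tuple over all agents.

A *system* consists of a law for $(X_1,Y_1,Z_1)$ and kernels
$$P_t(x_{t+1},y_{t+1},z_{t+1}\mid x_t,a_t).$$
This covers the dynamics and observations of Ouyang et al. (2023).

### 2.2 Information Structure

The common information is $C_t=Z_{1:t}$, and agent $i$'s history is $H^i_t=(Y^i_{1:t},Z_{1:t},A^i_{1:t-1})$. A history is *feasible* if it has positive probability when all actions are uniformly random. No other history can occur under any strategies. We write $\mathcal H^i_t$ for the set of feasible histories. A *compression* $S$ is a family of maps $S^i_t$ on the sets $\mathcal H^i_t$, with ranges $\mathcal S^i_t$.

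### 2.3 Strategies and Utilities

A *game on the system* specifies finite nonempty sets $\mathcal B^i_t$ of side actions, and instantaneous utilities that are functions of $(X_t,A_t,B_t)$. Agent $i$'s *move* is $(A^i_t,B^i_t)$. Side actions do not enter the kernels and are not seen by other agents. They are hidden actions that affect only the utilities. Each agent maximizes his expected total utility.

A strategy $\gamma^i$ draws the move as a function of $H^i_t$ and agent $i$'s past side actions. It is *$S$-based* if the distribution of the move depends only on $S^i_t$.

For $h\in\mathcal H^i_t$, let $\omega^i(h,a,b)$ be the probability that $\gamma^i$, when fed the observations in $h$, produces the actions in $h$ and then the move $(a,b)$. Multiplying probabilities along a trajectory gives
$$\mathbb P^\gamma(x_t,h_t,a_t,b_t)=p_t(x_t,h_t)\prod_j\omega^j(h^j_t,a^j_t,b^j_t),\tag{1}$$
where $p_t$ depends only on the system. We use two standard consequences of this factorization.

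**(F1)** Whatever the others do, the probability that agent $i$ has history $h$ and makes the move $(a,b)$ is at most $\omega^i(h,a,b)$. The remaining factor is the probability of $h$ when he takes the actions in $h$ with certainty.

**(F2)** The conditional law of $(X_t,H^{-i}_t)$ given $H^i_t$, where defined, does not depend on $\gamma^i$. Conditioning also on agent $i$'s past side actions does not change it.

### 2.4 Equilibrium Concept and Memory

A profile is an *$\varepsilon$-BNE* if no agent can gain more than $\varepsilon$ by switching to any other strategy. A BNE is a $0$-BNE.

A finite-valued variable $M^i_t$ is a *memory* for agent $i$ at time $t$ if:

1. he computes it from his observations, his past moves and private randomness;
2. his move at $t$ is drawn, with fresh randomness, from a distribution determined by $M^i_t$.

The rule that computes $M^i_t$ need not be recursive, and it may depend on the utilities and the strategy profile. In particular, a pair consisting of a private statistic and a tuple of common beliefs is a memory for any strategy based on that pair.

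## 3 Objective and Methodology

### 3.1 Objective

Given a system, we want the least number of memory states, for each agent and time, with which every game on the system has a BNE.

### 3.2 Methodology

- **Step 1.** We construct the coarsest sufficient private information $K$. We show that a single generic profile $g$ exhibits every distinction that $K$ makes.
- **Step 2.** We construct a game in which every equilibrium follows $g$ and announces $K$. Bets between agents enforce $g$, and scoring rules enforce the announcements.
- **Step 3.** We deduce the exact memory requirement and the other consequences.
- **Step 4.** We compute $K$ for a class of systems with hidden actions.

## 4 The Coarsest Sufficient Private Information (Step 1)

In this section profiles specify only the actions $A_t$, unless a game is mentioned. By (F2), adding side actions does not affect the following definition.

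**Definition 1** (Ouyang et al., 2023, Definition 1). A compression $S$ is *sufficient private information* if:

1. for $t\ge2$, $S^i_t$ is a function of $(S^i_{t-1},A^i_{t-1},Y^i_t,Z_t)$;
2. under every $(S,C)$-based profile, the conditional law of $(X_t,S^{-i}_t)$ given a positive-probability history of agent $i$ depends on that history only through $(S^i_t,C_t)$.

**Definition 2** (Canonical compression). Suppose $K_1,\dots,K_{t-1}$ have been defined. Let $\mathcal G_{t-1}$ be the set of completely mixed $K$-based profiles for times $1,\dots,t-1$. The set $\mathcal G_0$ contains only the empty profile.

Define partitions of $\mathcal H^i_t$, with class maps $K^i_{t,n}$, as follows. The map $K^i_{t,0}$ is constant. For $n\ge1$, histories $h,h'$ have the same value of $K^i_{t,n}$ exactly when
$$\mathbb P^g\big((X_t,K^{-i}_{t,n-1})\in\cdot\mid h\big)=\mathbb P^g\big((X_t,K^{-i}_{t,n-1})\in\cdot\mid h'\big)\tag{2}$$
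for every $g\in\mathcal G_{t-1}$. By induction, each level refines the previous one. The partitions therefore stabilize, and $K^i_t$ is the limiting class map.

Fix $m\ge1$ such that all the partitions have stabilized by level $m$. For $k\in\mathcal K^i_t$, write $k_{[n]}$ for the level-$n$ class containing $k$. Thus $k_{[m]}=k$. Note that $K^i_t$ compresses private and common observations together.

**Theorem 1.** *For every finite system:*

*(a) $K$ is sufficient private information.*

*(b) If $S$ is sufficient private information, then $K^i_t$ is a function of $(S^i_t,C_t)$.*

*(c) Every game on the system has a $K$-based BNE.*

The proof uses one lemma. Call a family of maps $E^i$ on $\mathcal H^i_t$, $i=1,\dots,N$, *closed* if, for every $g\in\mathcal G_{t-1}$ and every $i$, the conditional law of $(X_t,E^{-i})$ given $H^i_t$ depends only on $E^i$.

**Lemma 1.** *The family $K_t$ is closed. If $E$ is closed, then $K^i_t$ is a function of $E^i$.*

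*Proof.* The first claim restates that levels $m$ and $m+1$ agree. For the second, suppose $K^j_{t,n-1}$ is a function of $E^j$ for every $j$, as is true for $n=1$. Then two histories with the same value of $E^i$ satisfy (2) for every $g$. Hence $K^i_{t,n}$ is a function of $E^i$. ∎

*Proof of Theorem 1.* (a) For $t\ge2$, let $E^i=(K^i_{t-1},A^i_{t-1},Y^i_t,Z_t)$ and fix $g\in\mathcal G_{t-1}$. Given the history $(h^i_{t-1},a^i,y^i,z)$, the probability of $(x_t,k^{-i},a^{-i},y^{-i})$ is proportional to
$$\sum_x\mathbb P^g(X_{t-1}=x,K^{-i}_{t-1}=k^{-i}\mid h^i_{t-1})\prod_{j\ne i}g^j_{t-1}(a^j\mid k^j)\,P_{t-1}(x_t,y,z\mid x,a).$$
Since $K_{t-1}$ is closed, this depends on $h^i_{t-1}$ only through $K^i_{t-1}$. So $E$ is closed, and Lemma 1 gives the recursive update.

Under a completely mixed $K$-based profile, two histories with the same $K^i_t$ induce the same law of $(X_t,K^{-i}_t)$. By continuity, this remains true for histories of positive probability under any $K$-based profile.

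Now take a $(K,C)$-based profile and fix $c_t$. Along the prefixes of $c_t$, the profile coincides with a $K$-based one. By (1), the two profiles give the same conditional laws at histories with common part $c_t$. This proves the second condition of Definition 1.

(b) Suppose the claim holds before time $t$. Every profile in $\mathcal G_{t-1}$ is then $(S,C)$-based. By Definition 1, the family $(S^i_t,C_t)$ is closed. Lemma 1 gives the claim at $t$.

(c) We use Lemma 1 and Theorem 1 of Tang et al. (2024). Together they state that a finite dynamic game with perfect recall has a $K$-based BNE under two conditions:

- $K$ is updated recursively.
- For each $i$ and each $K$-based profile of the other agents, agent $i$'s conditional law of $(X_t,K^{-i}_t)$, given his full information, is a function of $K^i_t$ that does not depend on his own strategy. This is required at histories of positive probability.

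Part (a) gives the first condition. For the second, (F2) lets us replace agent $i$'s strategy by the uniform one. The actions then follow a $K$-based profile, so the proof of (a) applies. ∎

**Definition 3** (Separating profile). A profile $g\in\mathcal G_T$ is *separating* if, for all $i,t$ and $1\le n\le m$, equality (2) under this one profile implies $K^i_{t,n}(h)=K^i_{t,n}(h')$.

**Lemma 2.** *Separating profiles are dense in $\mathcal G_T$.*

*Proof.* Suppose $h,h'$ lie in different level-$n$ classes. Some coordinate of the difference of the two sides of (2) is then a rational function of $g$ that is not identically zero. Its denominator is positive on $\mathcal G_T$, which is a product of open simplices. Its zero set is therefore closed and nowhere dense. There are finitely many choices of $(i,t,n,h,h')$, and a profile outside the corresponding zero sets is separating. ∎

## 5 A Game That Reveals the Compression (Step 2)

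Fix a separating profile $g$, and let $\mathbb P^*$ be the law it induces. The norm $\|\cdot\|$ and all distances between laws are $\ell_1$.

**Theorem 2** (Revealing game). *Consider a finite system with $N\ge2$, a separating profile $g$, and arbitrary utilities $u^i_t(x_t,a_t)$. There is a game $\Gamma$ on the system with the following properties.*

*(a) Agent $i$ has at most $2N|\mathcal X_t||\mathcal K_t||\mathcal A_t|$ side actions at time $t$. Each includes a report $R^i_t\in\mathcal K^i_t$.*

*(b) His instantaneous utility is $u^i_t$ plus a side payment. If $N=2$, the side payments sum to zero.*

*(c) For every $\varepsilon\ge0$, every $\varepsilon$-BNE of $\Gamma$ and every $t$,*
$$\mathbb P(R_t\ne K_t)\le\varepsilon,$$
*and the law of $(X_t,K_t,A_t)$ is within $\varepsilon$ of its law under $\mathbb P^*$.*

We first construct $\Gamma$. The proof then rests on Lemmas 3–5, which hold for arbitrary profiles.

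### 5.1 Construction

A side action consists of a report and a bet.

**Reports.** For $k\in\mathcal K^i_t$ and $1\le n\le m$, let $\beta^i_{t,n}(k)$ be the $\mathbb P^*$-conditional law of $(X_t,K^{-i}_{t,n-1})$ given any history in $k$. Since $g$ is separating,
$$\beta^i_{t,n}(k)=\beta^i_{t,n}(k')\iff k_{[n]}=k'_{[n]}.\tag{3}$$
With $\mathbf e(\cdot)$ denoting a point mass, define the loss
$$\ell^i_{t,n}(x,r)=\big\|\beta^i_{t,n}(r^i)-\mathbf e(x,r^{-i}_{[n-1]})\big\|_2^2\in[0,2].$$

**Bets.** Agent $i$ either passes, or names an agent $j\ne i$, a sign $\pm$, and a tuple $(\bar x,\bar r^{-i},\bar a^{-i})$. In the second case, $j$ transfers to $i$ the amount
$$\pm\,\mathbf 1\{x=\bar x,\ r^{-i}=\bar r^{-i},\ a^l=\bar a^l\ \text{for all } l\ne i,j\}\,\Big(\mathbf 1\{a^j=\bar a^j\}-g^j_t(\bar a^j\mid\bar r^j)\Big).\tag{4}$$

**Payments.** Let $w_{t,n}=\eta^{(t-1)m+n}$, where $\eta\in(0,1)$. Set
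$$v^i_t=(\text{transfers received by }i)-(\text{transfers paid by }i)-\sum_{n=1}^m w_{t,n}\ell^i_{t,n}.$$
If $N=2$, add to $v^i_t$ the other agent's weighted losses, so that $v^1_t+v^2_t=0$. The utilities of $\Gamma$ are $u^i_t+\Lambda v^i_t$. We choose $\eta$ and $\Lambda>0$ at the end of the proof. Parts (a) and (b) of Theorem 2 hold by construction.

### 5.2 Estimates for an Arbitrary Profile

The *faithful* strategy of agent $i$ reports $K^i_t$, draws his action from $g^i_t(\cdot\mid K^i_t)$, and passes. We also write $\mathbb P^*$ for the law when everyone is faithful. Fix any profile $\gamma$, and consider three more laws.

| Law | Agent $i$ | Other agents |
|---|---|---|
| $\mathbb P$ | $\gamma^i$ | $\gamma^{-i}$ |
| $\mathbb P^i$ | faithful | $\gamma^{-i}$ |
| $\mathbb Q^i$ | $\gamma^i$ | faithful |

Below, $\delta>0$ and $L\ge1$ are constants that depend only on the system, $m$ and $g$. We decrease $\delta$ and increase $L$ finitely many times. They do not depend on $\gamma$, $\eta$ or $\Lambda$.

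Let $\omega^i_*(h)>0$ be the product of the probabilities that $g^i$ assigns to the actions in $h$. Let $V$ be any function of $(X_t,H^{-i}_t,A^{-i}_t,B^{-i}_t)$. By (1), for a history $h$ and a move $(a,b)$ of agent $i$,
$$\mathbb P(h,a,b,V=v)=\frac{\omega^i(h,a,b)}{\omega^i_*(h)}\,\mathbb P^i(h,V=v).\tag{5}$$
The same identity holds with $(\mathbb Q^i,\mathbb P^*)$ in place of $(\mathbb P,\mathbb P^i)$. Since $\sum_{a,b}\omega^i(h,a,b)\le1$, the linear map on signed measures defined by (5) has norm at most $L$.

We measure two kinds of error. The first is misreporting. Let $\mu^i_{t,n}$ be the sum of $\omega^i(h,a,b)$ over all $h\in\mathcal H^i_t$ and all moves whose report $r$ satisfies $r_{[n]}\ne K^i_{t,n}(h)$. Put $\mu_{t,n}=\sum_i\mu^i_{t,n}$, so that $\mu_{t,0}=0$. By (F1), under each of the three laws,
$$\Pr(\text{some report at time }t\text{ is wrong at level }n)\le\mu_{t,n}.\tag{6}$$

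The second error is departure from independent mixing. For a measure $F$ on tuples that contain $(r^j,a^j)$, let $G_jF$ be obtained by redrawing $a^j$ from $g^j_t(\cdot\mid r^j)$. The linear operators $G_j$ commute and have norm one. Write $G_{-i}=\prod_{j\ne i}G_j$. Let $F^i_t$ be the $\mathbb P^i$-law of $(H^i_t,X_t,R^{-i}_t,A^{-i}_t)$, and put
$$\nu^i=\sum_t\|F^i_t-G_{-i}F^i_t\|,\qquad \nu=\sum_i\nu^i.$$
We use $\mathbb P^i$ here so that the error also counts histories that agent $i$ avoids under $\gamma^i$. Finally, define
$$d_t=\nu+\sum_{\tau<t}\mu_{\tau,m},\qquad t=1,\dots,T+1.$$

**Lemma 3.** *Agent $i$ has a strategy that differs from the faithful one only in its bets, and whose expected net transfer against $\gamma^{-i}$ is at least $\delta\nu^i$.*

*Proof.* Given his report, a faithful agent draws his action from $g^i_t$ independently of the state and the other agents' moves. By (4), every bet against him has mean zero. His own bets do not affect the evolution of play.

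Suppose he places the bet $(j,\pm,\bar x,\bar r^{-i},\bar a^{-i})$ at history $h$. Its contribution to his expected transfer is
$$\pm(F^i_t-G_jF^i_t)(h,\bar x,\bar r^{-i},\bar a^{-i}).$$
Let him choose the best bet at each $h$. A maximum is at least an average, so at time $t$ he earns at least
$$\delta\sum_{j\ne i}\|F^i_t-G_jF^i_t\|.$$
Telescoping the product $G_{-i}$ gives $\|F^i_t-G_{-i}F^i_t\|\le\sum_{j\ne i}\|F^i_t-G_jF^i_t\|$. Summing over $t$ proves the lemma. ∎

**Lemma 4.** *(a) Under $\mathbb P^i$, the laws of $(H^i_t,X_t,K_t)$ and $(H^i_t,X_t,K_t,A_t)$ are within $Ld_t$ and $Ld_{t+1}$, respectively, of their laws under $\mathbb P^*$.*

*(b) Under $\mathbb P$, the same bounds hold for $(X_t,K_t)$ and $(X_t,K_t,A_t)$.*

*Proof.* (a) By (6), replacing $R^{-i}_t$ with $K^{-i}_t$ changes a joint law by at most $2\mu_{t,m}$. Make this replacement in both terms of $F^i_t-G_{-i}F^i_t$. Agent $i$'s own action is drawn independently from $g^i_t$. Hence the $\mathbb P^i$-law of $(H^i_t,X_t,K_t,A_t)$ is within $\nu+4\mu_{t,m}$ of the law obtained from $(H^i_t,X_t,K_t)$ by drawing all actions from $g_t$.

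By Theorem 1(a), $(H^i_{t+1},X_{t+1},K_{t+1})$ is generated from $(H^i_t,X_t,K_t,A_t)$ by a kernel that does not depend on the profile. Kernels do not increase distances. Thus the distance from $\mathbb P^*$ starts at zero and grows by at most $\nu+4\mu_{t,m}$ at time $t$. This proves (a).

(b) Let $F$ be the $\mathbb P$-law of $(X_t,R_t,A_t)$. It is obtained from $F^i_t$ by applying (5) and summing over agent $i$'s history and bet. This map commutes with $G_{-i}$. Therefore $\|F-G_{-i}F\|\le L\nu$ for every $i$. Using two different agents,
$$\|F-G_{-1}G_{-2}F\|\le\|F-G_{-1}F\|+\|G_{-1}(F-G_{-2}F)\|\le2L\nu.$$
The operator $G_{-1}G_{-2}$ redraws every agent's action. Replacing $R_t$ by $K_t$ costs at most $4\mu_{t,m}$, as before. The induction in (a), applied to $(X_t,K_t)$, completes the proof. ∎

Let $\lambda^i_{t,n}=\mathbb E_{\mathbb P^*}\ell^i_{t,n}(X_t,K_t)$ be the expected loss when everyone is faithful. A loss written without arguments is evaluated at $(X_t,R_t)$.

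**Lemma 5.** *For all $i,t$ and $1\le n\le m$,*
$$\mathbb E_{\mathbb P^i}\ell^i_{t,n}\le\lambda^i_{t,n}+L(d_t+\mu_{t,n-1}),\tag{7}$$
$$\min\{\mathbb E_{\mathbb P}\ell^i_{t,n},\ \mathbb E_{\mathbb Q^i}\ell^i_{t,n}\}\ge\lambda^i_{t,n}+\delta\mu^i_{t,n}-L(d_t+\mu_{t,n-1}).\tag{8}$$

*Proof.* The loss depends on the other agents' reports only through level $n-1$. By (6), replacing $R^{-i}_t$ with $K^{-i}_t$ changes its expectation by at most $2\mu_{t,n-1}$. Under $\mathbb P^i$ we also have $R^i_t=K^i_t$. So (7) follows from Lemma 4(a).

For (8), consider the laws of $(R^i_t,X_t,K_t)$ under $\mathbb P$ and $\mathbb Q^i$. By (5) and Lemma 4(a), they are within $Ld_t$ of each other. It is therefore enough to prove (8) for $\mathbb Q^i$. Combining this comparison with Lemma 4(b) also shows that the $\mathbb Q^i$-law of $(X_t,K_t)$ is within $Ld_t$ of its $\mathbb P^*$-law.

Under $\mathbb Q^i$ the other agents report truthfully. Conditional on agent $i$'s history and move, $(X_t,K^{-i}_{t,n-1})$ has law $\beta^i_{t,n}(K^i_t)$. Expanding the square gives
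$$\mathbb E_{\mathbb Q^i}\ell^i_{t,n}=\mathbb E_{\mathbb Q^i}\ell^i_{t,n}(X_t,K_t)+\mathbb E_{\mathbb Q^i}\big\|\beta^i_{t,n}(R^i_t)-\beta^i_{t,n}(K^i_t)\big\|_2^2.$$
The first term is at least $\lambda^i_{t,n}-Ld_t$. By (3), the squared distance in the second term is bounded away from zero whenever the report is wrong at level $n$. Moreover, (5) gives
$$\mathbb Q^i(h,a,b)\ge\omega^i(h,a,b)\min_{h'\in\mathcal H^i_t}\mathbb P^*(h').$$
The minimum is positive because $g$ is completely mixed. So the second term is at least $\delta\mu^i_{t,n}$. ∎

### 5.3 Proof of Theorem 2

Fix $\delta$ and $L$ for which Lemmas 3–5 hold. Choose $\eta$ so that $NL\eta/(1-\eta)\le\delta/2$.

Consider each agent's unilateral deviation from $\gamma$ to the strategy of Lemma 3. Let $D$ be the sum over $i$ of the resulting changes in the expectation of $\sum_t v^i_t$.

If $N\ge3$, the transfers under $\gamma$ cancel in this sum. Hence
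$$D\ge\delta\nu+\sum_{i,t,n}w_{t,n}\big(\mathbb E_{\mathbb P}\ell^i_{t,n}-\mathbb E_{\mathbb P^i}\ell^i_{t,n}\big).$$
If $N=2$, all side payments under $\gamma$ cancel. A deviating agent $j$ collects the losses of the other agent $i$ under $\mathbb P^j=\mathbb Q^i$. So the same inequality holds with $\mathbb Q^i$ in place of $\mathbb P$. In both cases, Lemma 5 yields
$$D\ge\delta\nu+\sum_{t,n}w_{t,n}\big(\delta\mu_{t,n}-2NL(d_t+\mu_{t,n-1})\big).$$

Order the pairs $(t,n)$ lexicographically, and place $\nu$ before all of them with weight $1$. Each error in $d_t+\mu_{t,n-1}$ precedes $(t,n)$ and occurs there only once. The weights following any given weight $w$ sum to at most $w\eta/(1-\eta)$. Therefore
$$D\ge\Big(\delta-\frac{2NL\eta}{1-\eta}\Big)\Big(\nu+\sum_{t,n}w_{t,n}\mu_{t,n}\Big).$$
Replace $\eta$ by $\eta/2$, which makes the first factor at least $\delta/2$. With this final value of $\eta$,
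$$D\ge\tfrac12\,\delta\,\eta^{Tm}\,d_{T+1}.\tag{9}$$

It remains to account for the original utilities. By Lemma 4, the laws of $(X_t,A_t)$ under $\mathbb P$ and $\mathbb P^i$ differ by at most $2Ld_{T+1}$. So the $N$ deviations change the expected original utilities by at most $L_ud_{T+1}$ in total, where
$$L_u=2NTL\max_{i,t,x,a}|u^i_t(x,a)|.$$
Choose $\Lambda$ so that $\tfrac12\Lambda\delta\eta^{Tm}-L_u\ge NL$. Neither $\eta$ nor $\Lambda$ depends on $\gamma$.

If $\gamma$ is an $\varepsilon$-BNE, the gains from the $N$ deviations sum to at most $N\varepsilon$. By (9),
$$N\varepsilon\ge\Lambda D-L_ud_{T+1}\ge NLd_{T+1}.$$
Thus $Ld_{T+1}\le\varepsilon$. Part (c) now follows from (6) with $n=m$ and from Lemma 4(b). ∎

## 6 The Exact Memory Requirement (Step 3)

Let $\Gamma$ be the game of Theorem 2, and let
$$\rho=\min_{i,t,k}\mathbb P^*(K^i_t=k)>0.$$

**Theorem 3.** *Consider a finite system with $N\ge2$.*

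*(a) If $\varepsilon<\rho/2$, then in every $\varepsilon$-BNE of $\Gamma$, every memory $M^i_t$ takes at least $|\mathcal K^i_t|$ values, for all $i$ and $t$.*

*(b) Suppose $\Gamma$ has an $S$-based BNE and $|\mathcal S^i_t|\le|\mathcal K^i_t|$ for all $i,t$. Then $S$ equals $K$, up to relabeling, on all feasible histories.*

*Consequently, over all games on the system, with side actions allowed, the worst-case number of memory states needed for a BNE is exactly $|\mathcal K^i_t|$. The compression $K$ is the unique smallest one that supports a BNE in all these games.*

*Proof.* (a) Given $M^i_t$, the report $R^i_t$ is independent of $K^i_t$. For each memory value $s$, choose $k(s)$ maximizing $\mathbb P(M^i_t=s,K^i_t=k)$. Then
$$\mathbb P(R^i_t=K^i_t)\le\sum_s\mathbb P\big(M^i_t=s,K^i_t=k(s)\big).$$
If there are fewer than $|\mathcal K^i_t|$ memory values, some class $k$ is never chosen. Theorem 2 then gives
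$$\varepsilon\ge\mathbb P(R^i_t\ne K^i_t)\ge\mathbb P(K^i_t=k)\ge\rho-\varepsilon,$$
contradicting $\varepsilon<\rho/2$.

(b) Given $S^i_t$, the variables $R^i_t$ and $K^i_t$ are independent and almost surely equal. Hence $K^i_t$ is almost surely a function of $S^i_t$. Every class has positive probability, so the size assumption makes this function a bijection.

At every history that is reached, the distribution of $A^i_t$ therefore depends only on $K^i_t$. By Theorem 2, it equals $g^i_t(\cdot\mid K^i_t)$, which is completely mixed. Induction on $t$ shows that every feasible history is reached. The bijection thus holds on all of $\mathcal H^i_t$.

The final assertions follow from (a), (b) and Theorem 1(c). ∎

**Remark 1.** The lower bound holds on an open set of utilities. If every instantaneous utility of $\Gamma$ is changed by less than $\rho/(4T)$, then each BNE of the new game is an $\varepsilon$-BNE of $\Gamma$ for some $\varepsilon<\rho/2$. We do not claim that this tolerance, relative to the size of the payments, is uniform over systems or horizons.

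**Remark 2.** Neither the side actions nor the second agent can be dropped. An agent can draw his move first and use it as his memory. Any game satisfying Theorem 3(a) must therefore offer him at least $|\mathcal K^i_t|$ moves. For a single agent, take a fixed initial state, no observations and $X_{t+1}=A_t$. Then $K_{t+1}$ records $A_t$, but every game has an open-loop optimal strategy, which needs only one memory state.

Theorem 2 also describes which outcomes the compression gives up. An *outcome* is a sequence of laws of $(X_t,A_t)$, $t=1,\dots,T$. Given utilities $u$, call an outcome *enforceable* if some side actions and side payments make it the outcome of every BNE.

**Corollary 1.** *For every finite system with $N\ge2$ and all utilities $u$, the closure of the set of enforceable outcomes is the set of outcomes of $K$-based profiles.*

*Proof.* By Theorem 1(c), every enforceable outcome comes from a $K$-based profile. These profiles form a compact set, on which the outcome is continuous. Conversely, Theorem 2 enforces the outcome of each separating profile. Such profiles are dense by Lemma 2. ∎

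For instance, take $T=1$ and $X_1=Y^1_1\oplus Y^2_1$ with independent fair bits, as in the appendix of Ouyang et al. (2023). Here $K$ is constant. By playing their observations, the agents can achieve $A^1_1\oplus A^2_1=X_1$. Yet under any payments, there is an equilibrium in which this event has probability $1/2$.

Finally, we show that the lower bound is not caused by nonexistence of belief-based equilibria. Given sufficient private information $S$, Ouyang et al. (2023) use the tuple $\Pi_t=(\Pi^1_t,\dots,\Pi^N_t)$. Here $\Pi^j_t$ is the law of $(X_t,S_t)$ given $C_t$ when agent $j$ plays uniformly and the others follow their strategies. It is computed recursively by Bayes' rule where that rule applies. A *sufficient information based BNE* (SIB-BNE) is a BNE in which agent $i$'s strategy at $t$ is a function of $(S^i_t,\Pi_t)$.

**Corollary 2.** *For every choice of sufficient private information $S$, the game $\Gamma$ has a SIB-BNE.*

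*Proof.* Take a $K$-based BNE $\gamma$. By Theorem 2, its actions follow $g$. By Theorem 1(b), it is $(S,C)$-based. Define $\Pi_t$ from $\gamma$. Since $g$ is completely mixed, Bayes' rule applies at every feasible common history.

By (F2) and Definition 1, agent $j$'s conditional law of $(X_t,S^{-j}_t)$ under $g$ is $\Pi^j_t(\cdot\mid S^j_t)$. Suppose each $K^l_{t,n-1}$ is a function of $(S^l_t,\Pi_t)$, as is true for $n=1$. Then $(S^j_t,\Pi_t)$ determines agent $j$'s conditional law of $(X_t,K^{-j}_{t,n-1})$. Since $g$ is separating, it also determines $K^j_{t,n}$.

By induction, $K^j_t$ is a function of $(S^j_t,\Pi_t)$. So $\gamma$ has the required form on all feasible histories. ∎

## 7 An Illustrative Example (Step 4)

We consider perfectly controlled dynamics with hidden actions, the third special case of Ouyang et al. (2023). The initial state is fixed, nothing is observed at $t=1$, and there are no common observations. Each agent has a time-invariant set of at least two actions, and $X_{t+1}=A_t$. Given $A_t=a$, the observations $Y^i_{t+1}$ are independent, with laws $O^i(\cdot\mid a)$ of full support. We assume:

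**(A1)** For all $i$, $a^i$ and $y\ne y'$, the vectors $O^i(y\mid a^i,\cdot)$ and $O^i(y'\mid a^i,\cdot)$ are not proportional.

**(A2)** For all $i$ and $a^i\ne\tilde a^i$, there are $j\ne i$ and $a^{-i}$ with $O^j(\cdot\mid a^i,a^{-i})\ne O^j(\cdot\mid\tilde a^i,a^{-i})$.

Both conditions hold, for example, when two agents with binary actions each see the other's action flipped with a probability in $(0,1/2)$.

**Proposition 1.** *In this system, under (A1) and (A2), $K^i_t$ is the entire history $H^i_t$. Hence there is a game on the system, with side actions, in which every BNE requires $(|\mathcal A^i||\mathcal Y^i|)^{t-1}$ memory states for agent $i$ at time $t$. If $N=2$, the game can be taken to be zero-sum.*

*Proof.* We use induction on $t$; the case $t=1$ is trivial. Suppose $K$ retains every agent's history through time $t$. Then all profiles through time $t$ are $K$-based. Let $(h,a,y)$ and $(h',a',y')$ have the same value of $K^i_{t+1}$. By Theorem 1(a), they induce the same law of $X_{t+1}=A_t$ whenever both have positive probability.

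Under uniform play, this gives $a=a'$, and then $y=y'$ by (A1).

Now keep play before $t$ uniform, and keep agent $i$ uniform at $t$. Let the others use arbitrary rules $f^j$ at $t$. The conditional probability of $a^{-i}$ given $(h,a,y)$ is proportional to $O^i(y\mid a,a^{-i})\,q(a^{-i}\mid h)$, where
$$q(a^{-i}\mid h)=\sum_{h^{-i}}\mathbb P(h^{-i}\mid h)\prod_{j\ne i}f^j(a^j\mid h^j).$$
Since $O^i>0$, the probability vectors $q(\cdot\mid h)$ and $q(\cdot\mid h')$ are proportional, hence equal. Fix $\bar h^{-i}$, and let each $f^j$ play a designated action exactly at $\bar h^j$. We obtain
$$\mathbb P(\bar h^{-i}\mid h)=\mathbb P(\bar h^{-i}\mid h')\qquad\text{for every }\bar h^{-i}.$$

Under uniform play, the blocks $(A_\tau,Y_{\tau+1})$, $\tau<t$, are independent. In each block, the conditional law of $Y^{-i}_{\tau+1}$ given $A^{-i}_\tau$ identifies agent $i$'s action, by (A2). The conditional law of $A^{-i}_\tau$ then identifies his observation, by (A1). Hence $h=h'$.

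The remaining claims follow from Theorems 2 and 3 with $u=0$. ∎

**Remark 3.** Under uniform play, an agent's beliefs of every order about $X_t$ depend only on his last action and observation. The static elicitation results, applied to that play, would distinguish at most $|\mathcal A^i||\mathcal Y^i|$ types. The exponential growth in Proposition 1 comes from the quantifier over strategy profiles in Definition 1. Theorem 2 shows that equilibrium play can make all of it necessary.

## 8 Conclusion

For finite systems with at least two agents, and games that may include side actions, the sufficient private information of Ouyang et al. (2023) is optimal in the worst case. Its coarsest form supports an equilibrium in every game on the system, and a single game forces every equilibrium to use all of it. Randomized, utility-dependent and strategy-dependent memories cannot reduce the number of states.

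A smaller compression with a general existence guarantee must therefore exploit restrictions on the utilities or on the number of moves. Determining the worst-case memory when the number of moves is fixed in advance remains open.
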